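# VERTEX PURSUIT FOR SEPARABLE NMF: BELOW $O(nms)$ AT LOW RANK, 4-CLIQUE-HARD AT HIGH RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Separable Nonnegative Matrix Factorization (NMF) amounts to finding the $s$ vertices of the convex hull of $m$ points in $\mathbb R^n$. Greedy methods, from Clarkson's algorithm to Gradient Vertex Pursuit, spend $nms$ operations on their selection steps alone. We show that this barrier can be broken. For $n\le s^{1/4}$, an algorithm called *Batched Vertex Pursuit* (BVP) uses essentially $ms\sqrt n$ bit operations, with polylogarithmic dependence on the conditioning. The same holds with the rank in place of $n$, apart from the cost of reading the input. The key result is that linear programs sharing a constraint matrix can be solved to high accuracy in amortized time polynomially smaller than the size of that matrix. At high rank we prove a result in the opposite direction: an exact algorithm with running time $\tilde O(nms)$ would detect 4-cliques in nearly cubic time.

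***Index Terms*—** Nonnegative matrix factorization, greedy pursuit, extreme points, linear programming, fine-grained complexity

## 1. INTRODUCTION

NMF seeks to write a nonnegative matrix as the product of two smaller nonnegative matrices. The problem becomes tractable when the left factor can be found among the columns of the data [2, 3].

**Definition 1** (Vertex identification)**.** *Given $Y\in\mathbb R^{n\times m}$, find the columns of $Y$ that are vertices of the convex hull of all its columns.*

If the vertices are affinely independent, orthogonal projections find them in $O(nms)$ operations [4]. Gradient Vertex Pursuit (GVP), due to Tran, Xiong, Chin and Tran [1], needs no independence. It projects the data onto the current sub-polytope and uses a residual to select a new vertex. Its cost is stated in [1] as $O(nms)$, but the cost of the projections is not analyzed.

This paper asks whether $nms$ is the right complexity for the problem. We give an algorithm that beats it at low rank, and a reduction indicating that it is unattainable at high rank.

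### 1.1. Notation

Column $j$ of $Y$ is $Y_j$, and $Y_J$ is the submatrix with columns in $J$. The probability simplex on $J$ is $\Omega_J$. Unmarked norms are Euclidean or spectral, and $\tilde O$ hides logarithmic factors. The exponent of multiplying a $K^a\times K^b$ matrix by a $K^b\times K^c$ matrix is $\omega(a,b,c)$. Running times count bit operations, and $\eta>0$ is an arbitrarily small constant.

### 1.2. Problem statement

**Assumption 2.** *The matrix $Y$ has integer entries of magnitude at most $2^L$, where $L\ge\log_2(nm)$. After duplicate columns are removed, its vertex index set $\mathcal S$ has size at most a given number $s\le m$.*

For $\delta\ge2^{-L}$, a *$\delta$-solution* consists of a set $\tilde{\mathcal S}\subseteq\mathcal S$ and vectors $X_j\in\Omega_{\tilde{\mathcal S}}$ with
$$\|Y_j-Y_{\tilde{\mathcal S}}X_j\|_1\le\delta\quad\text{for all }j.$$
Let $\alpha$ be the least $\ell_1$ distance from a vertex to the hull of the other vertices. If $\delta<\alpha$, every $\delta$-solution has $\tilde{\mathcal S}=\mathcal S$.

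We prove three results.

- For $n=O(s^{1/4})$, a $\delta$-solution can be found in expected time $O((ms)^{1+\eta}\sqrt n\,L^{2+\eta})$ (Theorem 9).
- At $s=m$, the factor $ms$ cannot be polynomially improved under the Strong Exponential Time Hypothesis (Proposition 11).
- Without a bound on the rank, exact vertex identification is as hard as 4-clique detection (Theorem 13).

The benchmark for this problem is Clarkson's algorithm [5], which solves $O(m)$ linear programs with at most $s$ constraints each; see also [6]. With a nearly linear-time solver [7], it needs $\tilde O(m(sn+n^3))$ operations at polynomial precision. Faster solvers for a single program [10, 11] cannot remove the term $msn$, because each call reads its constraints. Range searching helps in fixed dimension [8], but the saving disappears once $n\ge\log m$. The method of [9] depends polynomially on $1/\alpha$. To our knowledge, Theorem 9 is the first polynomial improvement on $msn$ in high dimension with polylogarithmic dependence on $1/\alpha$.

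Several ingredients come from earlier work. The $\tilde O(\sqrt n)$ iteration bound for linear programming is due to Lee and Sidford [12], and was adapted to streaming in [13]. Our potential is a form of their Lewis-weight barrier. We keep the ellipsoid as a variable, which gives a short analysis of plain gradient steps that can be batched and rounded. Batching inner products by rectangular matrix multiplication is standard [14]. The sampling argument in Section 3 follows Clarkson [15].

## 2. THEORETICAL FOUNDATION

Our approach solves the programs for many columns together, so that all access to the constraints becomes a matrix product. We use the following result of [16, 17], which builds on [18].

**Claim 3.** *Over $\mathbb Q$, we have $\omega(1,c,1)\le(1+2c)^2/(4c)$ for $1/2\le c\le1$. In particular, $\omega(1,1/2,1)=2$.*

The exponent is symmetric in its arguments. A fixed rational bilinear algorithm, applied recursively, lengthens the numbers by $O(\log K)$ bits. Thus a product of $B$-bit integer matrices with dimensions $K,K,O(\sqrt K)$, in any order, costs $K^{2+\eta}\tilde O(B)$.

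Consider minimizing $c^Tx$ over $x\in\mathbb R^d$ subject to
$$g_i(x)=b_i+a_i^Tx\ge0,\qquad i=1,\dots,N.\tag{1}$$
We assume that $\|c\|\le2$ and $1\le\|a_i\|\le2$. The first $2d$ constraints are $1\pm x_k\ge0$, and the others satisfy $b_i\ge2\|a_i\|$.

Put $p=\lceil\log_2N\rceil+4$ and $\Lambda=21p$. A *state* is a pair $z=(x,Q)$ with $Q\succ0$ and all $g_i(x)>0$. Define
$$u_i=\frac{a_i^TQa_i}{g_i^2},\qquad w_i=\frac{u_i^p}{2},\qquad F_t(z)=t\,c^Tx-\ln\det Q+\frac1p\sum_iw_i .$$
The gradient of $F_t$ is $(tc-\sum_i\pi_ia_i,\ M-Q^{-1})$, where
$$\pi_i=\frac{2w_i}{g_i},\qquad M=\sum_i\frac{w_i\,a_ia_i^T}{a_i^TQa_i}.\tag{2}$$

For a direction $(h,H)$ with $H$ symmetric, put $\hat h=Q^{-1/2}h$ and $\hat H=Q^{-1/2}HQ^{-1/2}$. The local norm is given by $\|(h,H)\|_z^2=\|\hat h\|^2+\|\hat H\|_F^2$. Let $\gamma_t(z)$ be the dual norm of $\nabla F_t(z)$.

Call $z$ *balanced* if $W=Q^{1/2}MQ^{1/2}$ satisfies $0.9I\preceq W\preceq1.1I$. Since $\|W-I\|_F\le\gamma_t(z)$, a state with small gradient is balanced. At such states the potential is well conditioned.

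**Lemma 4.** *Let $z$ be balanced. Then $u_i\le2$ and $\sum_iw_i\le1.1d$. For every direction $(h,H)$,*
$$\tfrac19\|(h,H)\|_z^2\le D^2F_t(z)[(h,H),(h,H)]\le20p\,\|(h,H)\|_z^2,\tag{3}$$
$$\tfrac12\|\hat h\|\le\sum_i\pi_i|a_i^Th|\le4\sqrt d\,\|\hat h\|.\tag{4}$$

*Proof.* Let $v_i$ be the unit vector along $Q^{1/2}a_i$, so that $W=\sum w_iv_iv_i^T$. Then $\sum w_i\le1.1d$ and $w_i\le1.1$, whence $u_i\le2$. Set
$$\phi_i=v_i^T\hat Hv_i,\qquad \psi_i=a_i^Th/g_i=\sqrt{u_i}\,v_i^T\hat h.$$
The indices with $u_i<1/2$ have total weight at most $N2^{-p}\le0.1$. Therefore
$$\sum w_i\phi_i^2\le\operatorname{tr}(W\hat H^2)\le1.1\|\hat H\|_F^2,\qquad 0.4\|\hat h\|^2\le\sum w_i\psi_i^2\le2.2\|\hat h\|^2.\tag{5}$$

Along $(h,H)$, the first two derivatives of $\ln u_i$ are $\phi_i-2\psi_i$ and $-\phi_i^2+2\psi_i^2$. The second derivative of $F_t$ is thus
$$\|\hat H\|_F^2+\sum_iw_i\left[p(\phi_i-2\psi_i)^2-\phi_i^2+2\psi_i^2\right].$$
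By Cauchy–Schwarz, $\phi_i^2\le5\big(p(\phi_i-2\psi_i)^2+\psi_i^2\big)$. So the bracket lies between $\psi_i^2-0.8\phi_i^2$ and $2p\phi_i^2+(8p+2)\psi_i^2$. Now (3) follows from (5).

The middle term of (4) equals $2\sum w_i|\psi_i|$. Its upper bound follows from Cauchy–Schwarz and (5). Its lower bound follows from
$$0.4\|\hat h\|^2\le\sum w_i\psi_i^2\le\sqrt2\,\|\hat h\|\sum w_i|\psi_i|.\qquad\square$$

A gradient step in the local norm needs no matrix inversion:
$$x^+=x-\frac1\Lambda Q\Big(tc-\sum_i\pi_ia_i\Big),\qquad Q^+=Q-\frac1\Lambda(QMQ-Q).\tag{6}$$

**Lemma 5.** *Suppose $\gamma_t(z)\le\gamma\le0.01$ and $\|z'-z^+\|_z\le\gamma/(100\Lambda^2)$. Then $z'$ is a balanced state, and*
$$\gamma_t(z')\le(1-0.07/\Lambda)\gamma.$$
*Moreover, $\gamma_{t'}(z')\le0.01$ whenever $t\le t'\le(1+\kappa)t$, where $\kappa=10^{-4}/(\Lambda\lceil\sqrt d\,\rceil)$.*

*Proof.* Consider the ball of radius $\varrho=1/(200p)$ about $z$ in the norm $\|\cdot\|_z$. On this ball, $Q$ and every $g_i$ change by factors within $e^{\pm2\varrho}$, since $|\psi_i|\le\sqrt2\varrho$. Hence each $w_i$ changes by a factor within $e^{\pm6p\varrho}$. The eigenvalues of $W$ change by factors within $e^{\pm(6p+4)\varrho}$, and $(6p+4)\varrho\le0.04$.

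Every point of the ball is therefore a balanced state. Squared local norms vary over the ball by factors within $e^{\pm4\varrho}$. By (3), the Hessian has eigenvalues in $[0.1,\Lambda]$ throughout the ball, relative to the fixed norm $\|\cdot\|_z$.

Both $z^+$ and $z'$ are within $0.011/\Lambda<\varrho$ of $z$. In orthonormal coordinates for $\|\cdot\|_z$,
$$\nabla F_t(z^+)=(I-\bar{\mathcal H}/\Lambda)\nabla F_t(z),$$
where $\bar{\mathcal H}$ is the average Hessian along the step. So the gradient at $z'$ has norm at most $(1-0.1/\Lambda)\gamma+0.01\gamma/\Lambda$. Passing to the dual norm at $z'$ costs a factor of at most $1+0.011/\Lambda$. This proves the first bound.

By (4), the dual norm of $tc$ at $z'$ is at most $0.01+4\sqrt d$. Replacing $t$ by $t'$ thus adds at most $5\kappa\sqrt d\le0.0005/\Lambda$ to a quantity that is at most $0.01-0.0007/\Lambda$. $\square$

The next lemma controls the precision required.

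**Lemma 6.** *If $\gamma_t(z)\le0.01$, then $\|Q\|\le2d$ and $\|Q^{-1/2}\|\le12(t\sqrt d+d)$.*

*Proof.* One of the slacks $1\pm x_k$ is at most $1$, so $u_i\le2$ gives $Q_{kk}\le2$. This proves the first bound.

Put $e=tc-\sum\pi_ia_i$ and $\Sigma=\sum\pi_ib_i$. Since $a_i^Tx=g_i-b_i$,
$$\Sigma=2\sum w_i-tc^Tx+e^Tx.$$
By (4), $|e^Tx|\le0.01\|Q^{-1/2}x\|\le0.02(\Sigma+2.2d)$. Also $|c^Tx|\le2\sqrt d$. Hence $\Sigma\le3(t\sqrt d+d)$. All $b_i\ge1$, so (4) gives $\|Q^{-1/2}h\|\le4\Sigma\|h\|$ for every $h$. $\square$

We now apply the method to a matrix $A\in\mathbb R^{n\times N_0}$ with $\|A_j\|_1\le1/2$. A *query* is a pair $(q,o)$ with $\|q\|_1\le1/2$ and $o\in[0,1/8]^{N_0}$. For $\lambda$ in the simplex and $\|y\|_\infty\le1$, define
$$\Phi(\lambda)=\|A\lambda-q\|_1-o^T\lambda,\qquad \Psi(y)=\max_j\,(A_j^Ty+o_j)-q^Ty.\tag{7}$$
Always $\Phi(\lambda)+\Psi(y)\ge0$. Taking $o=0$ gives $\ell_1$ projection onto a polytope. Taking $q=0$ gives, after scaling and shifting, the feasibility problem for an arbitrary system of inequalities over a box.

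**Theorem 7** (Programs with a shared matrix)**.** *Let $A$ and $\nu$ queries be given by dyadic numbers of $O(L)$ bits. Let $0<\varepsilon\le1$ and $\log(nN_0/\varepsilon)=O(L)$. A deterministic algorithm returns, for each query, a pair with $\Phi(\lambda)+\Psi(y)\le\varepsilon$, in total time*
$$O\big((\nu+n^4)(N_0+n^4)^{1+\eta}\sqrt n\,L^{2+\eta}\big).$$
*The answer to a query does not depend on the other queries.*

*Proof.* *Normal form.* Let $d=n+16$, $x=(y,\xi)\in[-1,1]^d$ and $\theta=3+\frac14\mathbf 1^T\xi$. Impose $\theta-A_j^Ty-o_j\ge0$ for all $j$, and take $c=(-q,\frac14\mathbf 1)$. This program has the form (1), and its vectors $a_i$ are the same for all queries.

*Iteration.* Start from $z=(0,I)$ and $t=2^{-9}$. The box constraints contribute $I$ to $M$ and zero to $\sum\pi_ia_i$. The other constraints have $u_i\le1/4$. Hence $\gamma_t(z)\le N4^{-p}+2t\le0.01$.

Put $\varepsilon'=\varepsilon/3$. Alternate a rounded step (6) with an increase of $t$ by a factor in $[1+\kappa/2,1+\kappa]$, until $t\ge5d/\varepsilon'$. Then take $O(\Lambda\log(d/\varepsilon'))$ steps at fixed $t$, so that $\gamma_t\le\varepsilon'/(48d)$. Lemma 5 applies throughout, and there are $O(\sqrt n\,pL)$ steps.

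Let $\mu=\pi/t$. By Lemmas 4 and 6,
$$\Big\|c-\sum_i\mu_ia_i\Big\|_1\le\varepsilon',\qquad\sum_i\mu_ig_i\le\varepsilon'.\tag{8}$$
Both bounds hold with a factor two to spare, so $\mu$ may be rounded to $O(L)$ bits.

*Duality gap.* Let $\bar\mu$ be the part of $\mu$ indexed by the columns of $A$, and put $\tau=\mathbf 1^T\bar\mu$. By the first bound in (8), the box multipliers sum to at least
$$\|A\bar\mu-q\|_1+4|1-\tau|-\varepsilon'.$$
The two bounds together give $\sum\mu_ib_i+c^Tx\le2\varepsilon'$. Also $c^Tx=\theta-3-q^Ty\ge\Psi(y)-3$. Consequently,
$$\Phi(\bar\mu)+4|1-\tau|+3(\tau-1)+\Psi(y)\le3\varepsilon'.$$
Take $\lambda=\bar\mu/\tau$, or a fixed vertex of the simplex if $\tau=0$. Then $\|\lambda-\bar\mu\|_1=|1-\tau|$. Since $\Phi$ is 1-Lipschitz in $\ell_1$, we obtain $\Phi(\lambda)+\Psi(y)\le\varepsilon$.

*Cost.* Run all queries in lockstep. Let $\mathcal A$ be the $N\times(d+d^2)$ matrix with rows $(a_i,\operatorname{vec}(a_ia_i^T))$. A step has four parts.

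1. One product with $\mathcal A$ gives all $a_i^Tx$ and $a_i^TQa_i$, for all queries.
2. The scalar coefficients in (2) are evaluated and rounded.
3. One product with $\mathcal A^T$ gives $\sum\pi_ia_i$ and $M$, for all queries.
4. Each query performs (6) in $O(d^3)$ operations and rounds, keeping $Q$ symmetric.

By Lemma 6, the eigenvalues of $Q$ lie between $2^{-O(L)}$ and $2^{O(L)}$. The same holds for the slacks, because $g_i^2\ge a_i^TQa_i/2$. So $O(L)$ bits give the accuracy required by Lemma 5. Both products are computed exactly, which makes the answers independent of one another.

Cut each product into blocks with dimensions $n^4,n^4,O(n^2)$ and apply Claim 3 with $K=n^4$. A step then costs $(\nu+n^4)(N_0+n^4)^{1+\eta}\tilde O(L)$. Multiplying by the number of steps and adjusting $\eta$ completes the proof. $\square$

## 3. BATCHED VERTEX PURSUIT ALGORITHM

Theorem 7 cannot simply be inserted into GVP, because every residual in a batch might select the same vertex. Instead, each sampled column selects enough vertices to represent itself. Lifting the data to a paraboloid ensures that only true vertices are selected.

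Remove duplicate columns and rescale $Y$ and $\delta$ by a power of two. We may then assume that $\|Y_j\|_1\le1/2$ and that distinct columns are at distance at least $\sigma$. Here $\sigma,\delta\le1$ are powers of two of size $2^{-O(L)}$. All calls to Theorem 7 use
$$o_j=\frac\delta8\|Y_j\|^2,\qquad\varepsilon=\frac{\delta^2\sigma^2}{128m}.$$

**Algorithm 8** (**BVP**)**.**

**Input:** *a matrix $Y$ satisfying Assumption 2, the bound $s$, the tolerance $\delta$.*

**Output:** *a set $\tilde{\mathcal S}$ and coefficients $X$.*

**Procedure:**

1. *Set $\tilde{\mathcal S}=\emptyset$ and let $U$ contain all column indices.*
2. *Draw $2s$ indices from $U$, independently and uniformly.*
3. *Apply Theorem 7 with $A=Y$ to the drawn columns $q=Y_l$. For each answer $\lambda$, add $V_l=\{j:\lambda_j\ge\delta/(8m)\}$ to $\tilde{\mathcal S}$.*
4. *Apply Theorem 7 with $A=Y_{\tilde{\mathcal S}}$ to all $q=Y_l$, $l\in U$. Whenever $\|A\lambda-Y_l\|_1\le\delta$, store $X_l=\lambda$ and delete $l$ from $U$.*
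5. *If $U\neq\emptyset$, go to step 2. Otherwise pad the stored vectors with zeros and stop.*

**Theorem 9** (Correctness and cost of BVP)**.** *BVP returns a $\delta$-solution. If $n=O(s^{1/4})$, its expected running time is*
$$O\big((ms)^{1+\eta}\sqrt n\,L^{2+\eta}\big).$$

*Proof.* We first show that $V_l\subseteq\mathcal S$. A non-vertex $Y_j$ is a convex combination $\sum_{k\in\mathcal S}\beta_kY_k$, and
$$\sum_k\beta_k\|Y_k\|^2-\|Y_j\|^2=\sum_k\beta_k\|Y_k-Y_j\|^2\ge\sigma^2.$$
Moving the weight $\lambda_j$ onto these vertices preserves $Y\lambda$ and lowers $\Phi$ by at least $\lambda_j\delta\sigma^2/8$. Since $\lambda$ is $\varepsilon$-optimal, $\lambda_j\le\delta/(16m)$. Thus $j\notin V_l$.

Next, $0\le o_j\le\delta/32$ and $\varepsilon\le\delta/32$. So every answer has a residual within $\delta/16$ of the least possible one. In step 3 the least residual is zero, and the weight outside $V_l$ is at most $\delta/8$. Hence $Y_l$ is within $\delta/4$ of the hull of $Y_{V_l}$. It follows that step 4 deletes $l$ whenever $V_l\subseteq\tilde{\mathcal S}$.

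The set $V_l$ depends only on $l$, so it is defined whether or not $l$ is drawn. Imagine one additional draw in step 2. Among the $2s+1$ resulting subsets of $\mathcal S$, at most $s$ contain an element missing from all the others. By symmetry, the additional index survives step 4 with probability at most $s/(2s+1)<1/2$. The expected size of $U$ therefore halves in each round, and the expected number of rounds is $O(\log m)$.

A round consists of $2s$ queries against at most $m$ columns and at most $m$ queries against at most $s$ columns. The residuals in step 4 need one more shared product. Theorem 7 gives the stated time. $\square$

The theorem extends to data of low rank in any ambient dimension, including the case $n>s$ considered in [1].

**Corollary 10.** *Given a bound $r=O(s^{1/4})$ on the rank of $Y$, a $\delta$-solution can be found with probability at least $0.9$ in expected time*
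$$\tilde O(nmL)+O\big((ms)^{1+\eta}\sqrt r\,L^{2+\eta}\big).$$

*Proof.* A CountSketch matrix with $O(r^2)$ rows preserves Euclidean norms on a fixed $r$-dimensional subspace up to a constant factor, with probability at least $0.95$. After scaling, so does a random sign matrix with $O(r)$ rows [19]. Apply the two in succession, at cost $\tilde O((nm+mr^3)L)$. The vertices are unchanged. Residuals lie in the column space, so it suffices to run BVP with tolerance $\delta/O(\sqrt n)$. $\square$

**Remark.** The gain persists beyond $n=s^{1/4}$. For $n=s^\rho$ with $1/4\le\rho<1/2$, use blocks with dimensions $s,s,O(n^2)$ and apply Claim 3 with $c=2\rho$. Use fast multiplication in (6) as well. The cost becomes $m\,s^{5\rho/2+1/(8\rho)}$, up to the same lower-order factors. This exponent of $s$ is strictly smaller than $1+\rho$.

**Computational complexity.** Table 1 compares the bounds.

**Table 1.** Costs for $n\le s^{1/4}$ at polynomial precision, omitting factors $(ms)^\eta$.

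| One program per column [3, 7] | Clarkson [5, 7] | GVP, selection only [1] | BVP |
|---|---|---|---|
| $m^2n$ | $msn$ | $msn$ | $ms\sqrt n$ |

## 4. LOWER BOUNDS

This section gives one reduction for each regime. The first is routine and is included for comparison with Theorem 9. The second shows that high rank is a separate source of difficulty.

### 4.1. Low rank

In the Orthogonal Vectors problem, one is given two sets of $k$ vectors in $\{0,1\}^D$ and seeks an orthogonal pair. Under the randomized Strong Exponential Time Hypothesis, this needs time $k^{2-o(1)}$ when $D=\lceil\log^2k\rceil$ [20].

**Proposition 11.** *Under this hypothesis, computing a $\frac14$-solution needs time $m^{2-o(1)}$, even when $s=m$ and both $n$ and $L$ are polylogarithmic.*

*Proof.* We may assume that all vectors are nonzero. In $\mathbb R^{2D}$, take the columns $(a,0)$ for $a$ in the first set, $q_b=(\mathbf 1-b,b)$ for $b$ in the second, and $2De_j$ for $j\le2D$.

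If $a^Tb=0$, then $(a,0)\le q_b$. Since $\|q_b\|_1=D$, the column $q_b$ is a convex combination of $(a,0)$ and the points $2De_j$. It is therefore not a vertex.

Suppose instead that no $a$ is orthogonal to $b$. Take the functional with coefficients $1$ on the support of $q_b$ and $2D$ elsewhere. It equals $D$ at $q_b$ and is at least $2D$ at every other column. So $q_b$ is at $\ell_1$ distance at least $1/2$ from their hull, and must be returned. $\square$

### 4.2. High rank

Triangle detection is known to reduce to determinant computation [21]. Here we reduce it to a single membership test, in a polytope that serves for all induced subgraphs at once. The construction combines Kronecker substitution with the tent-map description of a parabola from [22, 23].

**Lemma 12.** *Let $G$ be a graph on $k\ge2$ vertices. In time $\tilde O(k^2)$ one can construct a system*
$$E\xi=b(z),\qquad 0\le\xi\le2,\tag{9}$$
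*with $O(k\log k)$ variables and equations, integer coefficients of size $O(k^4)$, and $b$ affine in $z$. For $z\in\{0,1\}^k$, the system is feasible if and only if the subgraph induced by $z$ has no triangle.*

*Proof.* Let $A$ be the adjacency matrix, $Z=\operatorname{diag}(z)$ and $T=(ZAZ)^3$. The entries of $T$ are nonnegative and sum to at most $k^4$. Its trace vanishes exactly when there is no triangle. Let $\beta$ be the least power of two with $\beta\ge4k^4$, define $\ell$ by $2^\ell=\beta^k$, and put
$$\chi=\sum_{i,j}\beta^{\,j-i-k-1}T_{ij}\in[0,1].$$

*A fractional part detects triangles.* Write $D(x)=f(1-f)$, where $f$ is the fractional part of $x$. In $2^\ell\chi$, the terms with $j>i$ are integers, and the others sum to at most $1/4$. If $\operatorname{tr}T=0$, the latter sum is at most $k^4/\beta^2\le1/(4\beta)$. Otherwise it is at least $1/\beta$. Hence
$$\operatorname{tr}T=0\iff D(2^\ell\chi)\le\frac1{2\beta}.\tag{10}$$

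*Linear constraints can multiply by $\chi$.* Let $\zeta\in[0,1]$ be a variable. The equations $\beta v_k=\zeta$ and $\beta v_j=v_{j+1}$ force $v_j=\beta^{j-k-1}\zeta$. Multiplication by $A$ is a set of linear equations. Multiplication of a number $v\in[0,1]$ by a bit $z_j$ is enforced by
$$v=v'+v'',\qquad0\le v'\le z_j,\qquad0\le v''\le1-z_j,$$
which gives $v'=z_jv$. In this way we form $Tv=ZAZAZAZv$, with all intermediate values in $[0,k^3/\beta]$.

Horner's rule then produces $\sum_i\beta^{-i}(Tv)_i=\chi\zeta$. Two copies of this construction give variables equal to $\chi$ and $\chi^2$. The bits $z_j$ occur only on right-hand sides.

*Linear constraints can test (10).* Let $\mathsf t(x)=\min(2x,2-2x)$. For $f_0=x\in[0,1]$, we claim that
$$\max\Big\{\sum_{j=1}^\ell4^{-j}f_j:\ 0\le f_j\le\mathsf t(f_{j-1})\Big\}=H_\ell(x),\tag{11}$$
where $H_\ell(x)=x-x^2-4^{-\ell}D(2^\ell x)$.

The function $H_\ell$ is the piecewise linear interpolant of $x-x^2$ at the multiples of $2^{-\ell}$. So $H_0=0$, and $x+H_\ell(x)$ is nondecreasing on $[0,1]$. Direct substitution gives
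$$4H_\ell(x)=\mathsf t(x)+H_{\ell-1}(\mathsf t(x)).$$
Thus (11) follows by induction on $\ell$.

Set $f_0=\chi$, impose the constraints in (11), and require
$$\sum_{j=1}^\ell4^{-j}f_j+\frac{4^{-\ell}}{2\beta}\ge\chi-\chi^2.$$
By (10) and (11), this is feasible exactly when there is no triangle. The sum and the small constant are generated by $O(\ell)$ equations with coefficients $O(\beta)$. Finally, introduce slack variables. All variables take values in $[0,2]$, which gives (9). $\square$

**Theorem 13** (Hardness at high rank)**.** *Suppose vertex identification can be solved in time $\mathcal T(K)$ for nonnegative integer matrices with $s<\min(n,m)$, with $n,m\le K$ and with $O(\log K)$-bit entries, given the exact number $s$ of vertices. Then 4-cliques in $k$-vertex graphs can be detected in randomized time*
$$\tilde O\big(\mathcal T(O(k\log k))+k^3\big).$$

*Proof.* Let (9) have $R\ge2$ variables, and discard any zero column of $E$. Define the *generators* $2R(E_j,e_j)$ and $2R(0,e_j)$ for $j\le R$. The point $q(z)=(b(z),2\cdot\mathbf 1)$ lies in their hull exactly when (9) is feasible: the corresponding weights are $\xi_j/(2R)$ and $(2-\xi_j)/(2R)$.

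Every generator remains a vertex when any points $q(z)$ are added. Indeed, the $j$th appended coordinate is maximized only at the two distinct generators with index $j$.

For a vertex $v$ of $G$, let $z^v$ be the indicator of its neighborhood. By Lemma 12, $q(z^v)$ lies outside the hull of the generators exactly when $v$ belongs to a 4-clique.

For each $i=0,\dots,\lceil\log_2k\rceil+1$, form a matrix from the generators and a random subset of the points $q(z^v)$, keeping each with probability $2^{-i}$. Add zero rows and duplicate columns so that $2R+1<\min(n,m)$, and translate to make the entries nonnegative. Run the algorithm with $s=2R+1$, stopping it at its time bound. If it returns exactly one non-generator $q(z^v)$, test the neighborhood of $v$ for a triangle in time $O(k^3)$.

This procedure has no false positives. If $G$ has a 4-clique, then for some $i$ exactly one outside point is kept with constant probability. In that event the hull has exactly $2R+1$ vertices, and the outside point is returned. Repetition amplifies the success probability. $\square$

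In particular, a running time of $\tilde O(nms)$ would detect 4-cliques in time $\tilde O(k^3)$. The best bound we know for that problem is $k^{\omega(1,2,1)+o(1)}$ [24], where $\omega(1,2,1)\le25/8$ [16, 17]. The reduction uses no fast matrix multiplication. Under the combinatorial 4-clique hypothesis, combinatorial algorithms therefore need time $K^{4-o(1)}$, whereas $nms\le K^3$.

## 5. CONCLUSIONS

At low rank, Batched Vertex Pursuit saves a factor of essentially $\sqrt n$ over any method that makes a separate pass through the sub-polytope for each column. At high rank, attaining $\tilde O(nms)$ would require a new algorithm for 4-clique.

The results have limits. BVP relies on fast matrix multiplication, so its advantage is asymptotic. A factor $\sqrt n$ separates it from the lower bound of Proposition 11. Theorem 13 concerns bit complexity and uses instances with exponentially small margins. It does not rule out $\tilde O(nms)$ for data of polynomially bounded conditioning, or in a model with unit-cost real arithmetic.
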